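# A Short Proof of the Protection-Curve Solution to the Newsvendor Problem with Non-parametric Information

Claude

*Autonomous unpublished manuscript*

**Problem definition.** Xu, Zheng and Jiang (2022) obtain a closed-form robust stocking quantity for a demand density that is piecewise monotone, convex or concave, together with a coverage guarantee for its data-driven version. We give short, self-contained proofs.

**Academic/Practical relevance.** Their development involves six ambiguity sets, three partitioning methods and two tables of protection curves. One inequality accounts for all of these.

**Methodology.** We rescale an interval and integrate the definition of monotonicity, convexity or concavity.

**Results.** We prove the three closed-form solutions at once, under the two conventions on which they rest: the protection curve is nonnegative, and the worst case is taken interval by interval. We also solve the problem without these conventions and show that the formulas can then fail. For smooth densities, the uniform coverage bound rises from $(1-\omega)(1-2\omega)$ to $1-\omega$, after a correction to the mass estimate on short intervals. The pointwise bound is proved only asymptotically, with bias allowed for and intervals fixed in advance.

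**Managerial Insights.** For smooth demand densities, one confidence statement about the empirical distribution protects all stocking quantities simultaneously.

*Key words:* Robust optimization; newsvendor; shape constraints; stochastic dominance

## 1. Introduction

A newsvendor orders $q\ge0$ units at unit cost $c>0$ and sells them at price $p>c$ against a random demand. When the demand distribution is known, the best order is its $(1-c/p)$-quantile. Xu, Zheng and Jiang (2022), henceforth XZJ, assume much less. They cut the support into intervals, which we call *cells*, and record the shape of the density and at most two numbers on each cell. They then replace the density by a piecewise linear *protection curve*.

The central result of XZJ is that the robust order can be read from this curve in closed form. It appears as their Propositions 4, 5 and 6, one for each partitioning method, and we take it as the main theorem. Its statistical companion is their Proposition 9, which bounds the probability that the estimated ambiguity set contains the true density.

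The substance of the theorem is that the curve has smaller upper tails than every admissible density. For a convex $f$ on $[0,1]$, our whole argument for this is
$$\int_0^t f=t\int_0^1 f(tz)\,dz\le t(1-t)f(0)+t^2\int_0^1 f .$$
Equality holds for linear $f$, so the right side *is* the cumulative protection curve. The curve need not be guessed and its crossings with the density need not be located. No derivative of $f$ or dual problem appears, and increasing and decreasing convex pieces are treated alike.

This note makes three contributions. First, Lemma 1 and Proposition 1 prove the main theorem for any mixture of cell types, under the two conventions named in the abstract. These two statements are the entire proof. Second, Proposition 2 removes the conventions. Third, Proposition 3 obtains the adaptive guarantee from the same inequality and a single Kolmogorov–Smirnov event, assuming a smooth density and a corrected estimate on short cells.

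Section 2 credits earlier work, Section 3 sets up the model, Section 4 states the policies and guarantees, and Section 5 concludes. The Appendix contains the proofs, which use no result of XZJ.

## 2. Literature Review

The max-min newsvendor originates with Scarf (1958), who fixes the mean and variance of demand. The shape-based ambiguity sets, protection curves, estimators and stocking formulas studied here are all due to XZJ. Their proofs are in an online supplement that was not available to us, so our comparisons refer to the development in the article itself.

Extremal problems under shape constraints are usually handled in one of two ways. One counts sign changes between two densities, as in Karlin and Novikoff (1963). The other passes to a moment problem, as Lam and Mottet (2017) do for convex tails, where piecewise linear worst cases also arise. We rely on a more elementary fact. The running mean of a convex function is convex (see Bruckner and Ostrow 1962), and the display above is the chord inequality for that mean. The inequality is therefore classical. Our contribution is to use it to generate and verify the protection curves.

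On the statistical side, Chen, Lin and Xu (2019) build ambiguity sets from confidence bands for a density. Controlling kernel estimates of a density and its derivatives through the error of the empirical distribution function is an old idea; see Schuster (1969). We apply it to the estimators of XZJ.

## 3. Distribution Ambiguity Set and Protection Curve

### 3.1. Profit and tails

For an integrable, possibly signed, function $g$ on $[0,\infty)$, let $S_g(y)=\int_y^\infty g$. By Fubini's theorem,
$$\Pi_g(q)\triangleq p\int_0^\infty\min\{z,q\}\,g(z)\,dz-cq=p\int_0^qS_g(y)\,dy-cq.\tag{1}$$
For a density $g$, this is the expected profit.

**Definition 1** (XZJ). A function $h$ is a *protection curve* for $f$ if $S_f\ge S_h$.

By (1), a protection curve satisfies $\Pi_f\ge\Pi_h$.

### 3.2. Partitioning methods

Cut the support, a compact interval in $[0,\infty)$, into cells $[a_i,b_i]$, $i=1,\dots,m$, numbered from the left. For a single cell we drop the index and write $w=b-a$ and $P=\int_a^bf$. Densities are continuous on each cell and may jump between cells, so endpoint values are one-sided. Each cell has one of the four types in Table 1.

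**Table 1. Cell types, protection curves and their tails ($0\le t\le1$).**

| Type | Shape of $f$ | Prescribed data | $h(a+tw)$ | $B(t)=\int_{a+tw}^bh$ |
|---|---|---|---|---|
| Inc | non-decreasing | $P$ | $P/w$ | $(1-t)P$ |
| Dec | non-increasing | $v=f(b)$ | $v$ | $(1-t)wv$ |
| Cvx | convex, monotone in a given direction | $P$, $v=f(a)$ | $v+2(P/w-v)t$ | $(1-t^2)P-t(1-t)wv$ |
| Ccv | concave, monotone in a given direction | $P$, $v=f(b)$ | $v+2(P/w-v)(1-t)$ | $(1-t)^2P+t(1-t)wv$ |

These are the sets (1)–(6) and the curves of XZJ. Their maximum or minimum density value is our endpoint value $v$. *Monotone partitioning* uses Inc and Dec cells. *Full partitioning* uses Cvx and Ccv cells. *Semi-full partitioning* uses Inc cells together with non-increasing Cvx and Ccv cells.

Let $\mathcal M$ be the set of nonnegative functions that satisfy the constraints of every cell and vanish off the support. Let $\mathcal P\subseteq\mathcal M$ consist of those with integral one. We assume that $\mathcal P$ is nonempty, and we set $h=0$ off the support.

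**LEMMA 1.** *If $f$ has the shape and data in a row of Table 1, then $\int_{a+tw}^bf\ge B(t)$ for all $t\in[0,1]$.*

Each $B(t)$ is non-decreasing in $P$. It is non-increasing in $v$ for Cvx cells and non-decreasing in $v$ for Dec and Ccv cells. The lemma therefore survives when $P$ and $v$ are replaced by the appropriate confidence limits.

## 4. Closed-form Robust Policies and Implementation

### 4.1. Fixed partitioning

Write $h(z)=\alpha_i+\beta_i(z-a_i)$ on cell $i$, and put
$$H(z)=\int_0^zh,\qquad H_0=0,\qquad H_i=H(b_i),\qquad r=H_m,\qquad \mu=r-c/p.$$
If $\mu\le0$, set $q_c=0$. Otherwise take the cell with $H_{i-1}<\mu\le H_i$ and set
$$q_c=a_i+\frac{2(\mu-H_{i-1})}{\alpha_i+\sqrt{\alpha_i^2+2\beta_i(\mu-H_{i-1})}}.\tag{2}$$
Call a non-increasing Cvx cell *steep* if $2P<wv$, that is, if $h$ becomes negative on it.

**PROPOSITION 1 (Main theorem).** *Consider any mixture of cell types.*

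*(a) The curve $h$ protects every $f\in\mathcal M$, and $r\le1$. If there is no Dec cell, then $r=1$ and $\mathcal M=\mathcal P$.*

*(b) If no cell is steep, then $h\in\mathcal M$ and $\min_{f\in\mathcal M}\Pi_f(q)=\Pi_h(q)$ for all $q\ge0$. The quantity $q_c$ maximizes this worst-case profit, and $H(q_c)=\mu$ when $\mu>0$.*

On a flat piece, (2) reads $q_c=a_i+(\mu-H_{i-1})/\alpha_i$, which gives Proposition 4 of XZJ. Under full partitioning $\mu=1-c/p$, which gives their Proposition 5. Their Proposition 6 is the mixed case.

Part (b) makes two conventions explicit. The absence of steep cells is what XZJ presuppose when they treat $H$ as non-decreasing. Minimizing over $\mathcal M$ means taking the worst case in each cell separately, which leaves the mass $1-r$ unassigned.

Both conventions can be removed. Let $h^*=h$, except on steep cells, where
$$h^*(z)=\Big(v-\frac{v^2(z-a)}{2P}\Big)^+ .$$
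Let $a^*$ be the left endpoint of the first Dec cell. Let $\nu$ be the probability law consisting of the density $h^*$ and an atom of mass $1-r$ at $a^*$. There is no atom when $r=1$.

**PROPOSITION 2.** *For any mixture of cell types and all $q\ge0$,*
$$\inf_{f\in\mathcal P}\Pi_f(q)=p\int\min\{z,q\}\,\nu(dz)-cq .$$
*The maximizers are the $(1-c/p)$-quantiles of $\nu$. When $\mu>0$, the quantity $q_c$ is one of them provided that its cell is not steep and that either $r=1$ or $q_c\ge a^*$.*

Neither proviso can simply be dropped.

- Take an Inc cell $[0,1]$ with $P=1/2$, a Dec cell $[1,2]$ with $v=1/4$, and $c/p=5/8$. Then $q_c=1/4$, but the unique optimum over $\mathcal P$ is $3/4$.
- Take a single non-increasing Cvx cell $[0,1]$ with $P=1$ and $v=4$, which admits the density $4(1-z)^3$. With $c/p=1/4$ we get $q_c=(4-\sqrt7)/6$, but the unique optimum is $1/4$.

### 4.2. Adaptive partitioning

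**Assumption 1.** The data are $n$ independent draws from a density $f$ that vanishes on $(-\infty,0)$ and is twice continuously differentiable on $\mathbb R$. For $j=0,1,2$, the derivative $f^{(j)}$ is $K_j$-Lipschitz on $\mathbb R$.

The $K_j$ play the role of the derivative bounds of XZJ. Let $F$ and $\hat F$ be the true and empirical distribution functions. For a half width $\lambda>0$, their estimators are
$$\hat f^{(j)}=\Delta^{j+1}\hat F,\qquad\text{where}\quad \Delta G(z)=\frac{G(z+\lambda)-G(z-\lambda)}{2\lambda}.$$

#### 4.2.1. Uniform convergence

Let $D_n>0$ be the Kolmogorov–Smirnov critical value, so that the event $E=\{\|\hat F-F\|_\infty\le D_n\}$ has probability at least $1-\omega$. The error radii of XZJ are
$$g_j=\frac{D_n}{\lambda^{j+1}}+\kappa_j\lambda K_j,\qquad(\kappa_0,\kappa_1,\kappa_2)=\Big(\frac12,\frac23,\frac78\Big).$$

Choose finitely many consecutive cells in $[0,\infty)$, in any data-dependent way. A cell may be declared non-decreasing if $\hat f^{(1)}\ge g_1$ throughout its interior, and non-increasing if $\hat f^{(1)}\le-g_1$ there. Such a cell may further be declared convex if $\hat f^{(2)}\ge g_2$ there, or concave if $\hat f^{(2)}\le-g_2$. All other cells are *unshaped*.

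Let $\hat v$ be the minimum or maximum of $\hat f^{(0)}$ on the cell, according to which of the two $v$ represents. Put
$$\hat P=\hat F(b)-\hat F(a)\ \text{ if }w\ge2\lambda,\qquad \hat P=\int_a^b\hat f^{(0)}\ \text{ if }w<2\lambda.\tag{3}$$

The set $\hat{\mathcal P}$ consists of the probability densities on $[0,\infty)$ that meet three requirements:

- They have the declared shapes.
- Their data in Table 1 satisfy $|P-\hat P|\le g_0w$ and $|v-\hat v|\le g_0$.
- They are at least $\hat f^{(0)}-g_0$ on unshaped cells.

The curve $\hat h$ equals $\hat f^{(0)}-g_0$ on unshaped cells and zero off the cells. On shaped cells it is given by Table 1 with $P$ replaced by $\hat P-g_0w$. The value $v$ is replaced by $\hat v+g_0$ for Cvx cells and by $\hat v-g_0$ for Dec and Ccv cells. Apart from the second case of (3), this is the construction in (12)–(18) and Table 2 of XZJ.

**PROPOSITION 3.** *Under Assumption 1 and with the estimate (3), the following holds with probability at least $1-\omega$: the true density $f$ belongs to $\hat{\mathcal P}$, and*
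$$\Pi_f(q)\ge\inf_{\varphi\in\hat{\mathcal P}}\Pi_\varphi(q)\ge\Pi_{\hat h}(q)\qquad\text{for all }q\ge0 .$$

This improves the bound $(1-\omega)(1-2\omega)$ in Proposition 9 of XZJ. Since it holds for all $q$ at once, it applies to any order computed from the data. The long-run average profit from that order on fresh demands is $\Pi_f(q)$. When $\hat h\ge0$, formula (2) applied to the linear pieces of $\hat h$ maximizes the guarantee $\Pi_{\hat h}$.

XZJ use $\hat F(b)-\hat F(a)$ on every cell, but short cells need some restriction. Suppose that $f>g_0$ and $f'\ge2g_1$ on an interval. This occurs for small $\lambda$ and large $n$ wherever $f$ and $f'$ are positive. On $E$, a subinterval containing no observation may be declared Inc. Its empirical mass is zero while $P>g_0w$, so a partition that uses it excludes the true density.

#### 4.2.2. Point convergence

Proposition 10 of XZJ is a variant based on a normal approximation. We prove an asymptotic form of it for cells chosen in advance.

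Let $\sigma(x)$ and $\sigma_j(x)$ be positive upper bounds, independent of $n$, for the standard deviations of $\sqrt n\hat F(x)$ and $\sqrt n\hat f^{(j)}(x)$. With $\Phi$ the standard normal distribution function and $\zeta=\Phi^{-1}(1-\omega/2)$, put
$$\rho(x)=\zeta\sigma(x)/\sqrt n,\qquad \rho_j(x)=\zeta\sigma_j(x)/\sqrt n+\eta_j(x).$$
Here $\eta_j(x)$ bounds the absolute bias of $\hat f^{(j)}(x)$. The normal limits posited by XZJ correspond to $\eta_j=0$.

Give each cell a candidate shape and a reference point $y$ in the cell. Accept the shape if each relevant $\hat f^{(j)}$ has the required sign and, throughout the cell,
$$|\hat f^{(j)}(z)|\ge\rho_j(y)+|\hat f^{(j)}(z)-\hat f^{(j)}(y)|+L_j|z-y| ,\tag{4}$$
where $L_j$ is a Lipschitz constant of $f^{(j)}$ on the cell. The constraints of the cell are then its shape and, for the data in Table 1,
$$|P-\hat F(b)+\hat F(a)|\le\rho(a)+\rho(b),\qquad |v-\hat f^{(0)}(e)|\le\rho_0(e),$$
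where $e$ is the endpoint that defines $v$. A cell designated unshaped is always accepted, with the constraint $f\ge\hat f^{(0)}(y)-\rho_0(y)-L_0w$.

**PROPOSITION 4.** *Let Assumption 1 hold. Fix $\lambda$, $\omega\in(0,1/2]$, and $m$ cells with their candidate shapes and reference points, independently of the data. For each cell, the probability that it is accepted while $f$ violates its constraints has limit superior at most $1-(1-2\omega)(1-3\omega)=5\omega-6\omega^2$ as $n\to\infty$. For all cells together, the bound is $m(5\omega-6\omega^2)$.*

These are the constants of XZJ. We do not claim them for finite samples or for cells selected from the data.

## 5. Concluding Remarks

A protection curve is what results from integrating the inequality that defines a shape. For a nonnegative curve, the robust order then follows from the usual newsvendor first-order condition. The same tail bound handles steep cells after the cell is shortened, and it handles estimated data because it is monotone in its parameters. We have not addressed the discrete and multi-item models in Section 5 of XZJ.

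## Appendix. Proofs

**Proof of Lemma 1.** Put $s=1-t$. Linear changes of variable give
$$\int_{a+tw}^bf=s\int_a^bf(tb+sz)\,dz=P-t\int_a^bf(sa+tz)\,dz .$$
The integrand $f(tb+sz)$ is at least $f(z)$ on an Inc cell, at least $v$ on a Dec cell, and at least $tv+sf(z)$ on a Ccv cell. On a Cvx cell, $f(sa+tz)\le sv+tf(z)$. Integrating gives the lower bounds $sP$, $swv$, $stwv+s^2P$ and $P-stwv-t^2P$, respectively. These are the four entries $B(t)$. ∎

**Proof of Proposition 1.** (a) Apply Lemma 1 to the part of each cell that lies to the right of $y$, and add. This gives $S_f(y)\ge S_h(y)$. Taking $y=0$ and $f\in\mathcal P$ gives $r\le1$. Without Dec cells, $h$ and all members of $\mathcal M$ have the prescribed mass on every cell, and these masses sum to one.

(b) On each cell, $h$ is linear and has the prescribed data. Membership in $\mathcal M$ is immediate on Inc and Dec cells. On the other cells, fix $f\in\mathcal P$.

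The slope of $h$ has the sign of $P/w-f(a)$ on a Cvx cell and of $f(b)-P/w$ on a Ccv cell. The mean $P/w$ lies between $f(a)$ and $f(b)$, so $h$ is monotone in the required direction.

The endpoint values of $h$ are $v\ge0$ and $2P/w-v$. The latter is also nonnegative. Indeed, $P\ge wv$ if $f$ is convex and non-decreasing, $P\ge wv/2$ if $f$ is concave (it lies above its chord), and the remaining case is the hypothesis. Thus $h\in\mathcal M$, and (a) and (1) give $\min_{\mathcal M}\Pi_f=\Pi_h$.

By (1), $\Pi_h'(q)=p(\mu-H(q))$, which is non-increasing. Hence $q=0$ is optimal if $\mu\le0$. Otherwise any root of $H(q)=\mu$ is optimal, and cell $i$ contains one. With $x=q-a_i$, this root satisfies
$$\mu-H_{i-1}=\tfrac12x\,(\alpha_i+h(q)),\qquad h(q)^2=(\alpha_i+\beta_ix)^2=\alpha_i^2+2\beta_i(\mu-H_{i-1}).$$
Since $h(q)\ge0$, solving the first equation for $x$ gives (2). ∎

This completes the proof of the main theorem.

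**Proof of Proposition 2.** Let $f\in\mathcal P$. On a steep cell put $w'=2P/v$, so that $0<w'<w$. The convex inequality of Lemma 1 on $[a,a+w']$, where $f$ has mass at most $P$, gives
$$\int_a^{a+tw'}f\le t(1-t)w'v+t^2P=\int_a^{a+tw'}h^* .$$
Both functions have mass $P$ on the cell, and $h^*$ vanishes beyond $a+w'$. So every tail of $f$ in the cell is at least that of $h^*$. Adding over cells gives $S_f\ge S_{h^*}$.

The excess mass $1-r$ of $f$ over $h^*$ lies entirely in Dec cells, hence to the right of $a^*$. For $y<a^*$ it adds to this bound. Therefore $S_f(y)\ge\nu((y,\infty))$ for all $y$, and (1) gives the inequality "$\ge$".

Conversely, $h^*\in\mathcal M$. If $r<1$, add to it, on the first Dec cell, the function
$$\frac{4(1-r)}{\varepsilon}\Big[\Big(1-\frac{z-a^*}{\varepsilon}\Big)^+\Big]^3 .$$
For small $\varepsilon>0$ this function is non-increasing, has mass $1-r$, and vanishes at the right endpoint. The sum thus lies in $\mathcal P$, and its law tends weakly to $\nu$ as $\varepsilon\to0$. This proves equality.

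The resulting profit is concave, with right derivative $p\,\nu((q,\infty))-c$ and left derivative $p\,\nu([q,\infty))-c$. Its maximizers are therefore the stated quantiles. Under the provisos, $\nu((q_c,\infty))=r-H(q_c)=c/p$, so $q_c$ is such a quantile. ∎

*Remark.* Propositions 1 and 2 are unchanged if densities must be twice differentiable on each cell, as in XZJ. Only the triangle $h^*$ on a steep cell fails this requirement. It is a uniform limit of the admissible functions $v\,\mathbb E(1-(z-a)/W)^+$, where $W$ has mean $w'$ and a smooth density concentrating near $w'$.

**Proof of Proposition 3.** Let $T_k$ be a sum of $k$ independent uniform variables on $[-1,1]$. We have $\Delta G(z)=\mathbb E\,G'(z+\lambda T_1)$ for continuously differentiable $G$, so
$$\Delta^{j+1}F(z)=\mathbb E f^{(j)}(z+\lambda T_{j+1}).$$
Also $\|\Delta G\|_\infty\le\|G\|_\infty/\lambda$ for bounded $G$. Hence, on $E$ and for all $j=0,1,2$,
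$$\|\hat f^{(j)}-f^{(j)}\|_\infty\le\frac{D_n}{\lambda^{j+1}}+\lambda K_j\,\mathbb E|T_{j+1}|\le g_j.\tag{5}$$
For the last step, note that $\mathbb E|x+T_1|=|x|+\frac12[(1-|x|)^+]^2$ and that each $T_k$ has density at most $1/2$. Thus $\mathbb E|T_1|=1/2$, and each further summand adds at most $\frac14\int[(1-|x|)^+]^2dx=\frac16$. This gives $\mathbb E|T_{j+1}|\le\frac12+\frac j6\le\kappa_j$.

On $E$, the bound (5) shows that every declared shape is correct, that $|v-\hat v|\le g_0$, and that $f\ge\hat f^{(0)}-g_0$. It also gives $|P-\hat P|\le g_0w$ on cells with $w<2\lambda$. On the other cells,
$$|P-\hat P|\le2D_n\le wD_n/\lambda\le g_0w.$$
So $f\in\hat{\mathcal P}$ on $E$, however the cells were chosen.

Now let $\varphi\in\hat{\mathcal P}$. On a shaped cell, apply Lemma 1 with the data of $\varphi$. Replacing those data by the limits that define $\hat h$ can only lower $B(t)$. On unshaped cells and off the cells, $\varphi\ge\hat h$ pointwise. Adding gives $S_\varphi\ge S_{\hat h}$, and (1) finishes the proof. ∎

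**Proof of Proposition 4.** A cell involves at most four statistics: $\hat F(b)-\hat F(a)$, $\hat f^{(0)}(e)$, $\hat f^{(1)}(y)$ and $\hat f^{(2)}(y)$. For an unshaped cell, take $e=y$. Each is an average of bounded i.i.d. variables. Once centered and multiplied by $\sqrt n$, they converge jointly to a centered Gaussian vector, and the first coordinate has standard deviation at most $\sigma(a)+\sigma(b)$.

Šidák's (1967) inequality states that a centered Gaussian vector $X$ satisfies
$$\mathbb P\{|X_k|\le t_k\text{ for all }k\}\ge\prod_k\mathbb P\{|X_k|\le t_k\}\qquad\text{for all }t_k>0.$$
All four errors are therefore within their radii with limiting probability at least
$$(1-\omega)^4\ge(1-2\omega)^2\ge(1-2\omega)(1-3\omega).$$

On that event, (4) and the triangle inequality give $|\hat f^{(j)}(z)-f^{(j)}(z)|\le|\hat f^{(j)}(z)|$ on an accepted cell, so its shape is correct. The constraints on $P$ and $v$ hold directly, and the constraint on an unshaped cell follows from the Lipschitz bound. A union bound over the cells gives the last claim. ∎
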